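\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf The Closed-Loop Risk of Exact Constraint Tightening in Linear Gaussian Stochastic MPC with Conditional Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the constraint tightening can be relaxed in the stochastic model predictive control (MPC) scheme of Hewing and Zeilinger, which resets the nominal state to the measurement whenever this is feasible. Instead of subtracting one probabilistic reachable set from the constraints, we admit every nominal state whose violation probability under the stationary error is at most $\delta$. For Gaussian disturbances, convex constraints, state dimension $n\ge5$ and $\delta\le0.02$, the worst-case closed-loop violation probability is shown to be
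\[\min\{1,\;n\,\delta\ln\ln(1/\delta)\}\]
up to absolute constants. The upper bound is explicit and holds at every time step. For a large spherical constraint and isotropic error, it reduces the back-off at a fixed risk from order $\sqrt n$ to order $\sqrt{\ln n}$. The lower bound holds for the long-run violation frequency of specially constructed time-invariant closed loops. If the disturbance is only central convex unimodal, this frequency can reach order $\delta^{8/9}$ in dimension five.
\end{abstract}

\section{Introduction}

Stochastic model predictive control (MPC) commonly enforces a chance constraint by keeping a nominal state inside a tightened constraint set~\cite{Farina2016}. Under unbounded disturbances, the measured state is not always a feasible nominal state. One remedy is to reset the nominal state to the measurement only at some time steps, and otherwise to continue from the previous prediction~\cite{Farina2013,HZ}. Since these decisions depend on the disturbances, probabilities computed in prediction need not be valid in closed loop.

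Two approaches to joint chance constraints are relevant here. The first subtracts a \emph{probabilistic reachable set} (PRS), chosen offline, from the constraints. Hewing and Zeilinger~\cite{HZ} proved that resets then cause no loss, provided that the PRS is convex and symmetric and the disturbance is central convex unimodal. This was extended to interpolated initial states in~\cite{KZ}, while indirect feedback~\cite{HWZ} removes both assumptions by giving up resets. A fixed PRS guards against errors in all constrained directions at once, even if the nominal state is close to only one part of the boundary. The second approach therefore bounds the violation probability at the nominal state itself, for instance by \emph{online risk allocation}~\cite{Ono,Paulson,Barbosa}. We are not aware of a closed-loop analysis of this approach under the reset rule of~\cite{HZ}. The recent guarantees for online-optimized feedback in~\cite{Bartos} concern individual half-spaces and adapt the probability levels online.

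This paper gives such an analysis, with matching bounds. We consider the \emph{exact tightening}, which admits all nominal states with violation probability at most $\delta\le0.02$ under the stationary error. For Gaussian disturbances and any closed convex constraint set in $\mathbb R^n$, the closed-loop risk is at most
\[11\,n\,\delta\,\ln\bigl(1+4\ln(1/\delta)\bigr)\]
(Theorem~\ref{thm:upper}). In comparison, applying~\cite{HZ} to an inscribed ellipsoid gives order $\delta\,(\ln(1/\delta))^{(n-1)/2}$ for fixed $n$.

For $n\ge5$, our bound cannot be improved by more than an absolute constant whenever it is below one (Theorem~\ref{thm:lower}). In particular, the worst-case risk tends to one as $n$ grows, and even in dimension five it is not bounded by any multiple of $\delta$. The same is true if every admitted nominal state is certified by its own convex symmetric PRS. The guarantee of~\cite{HZ} thus does not survive choosing the PRS online. Earlier examples of closed-loop violation~\cite[Sec.~V]{HZ}, \cite[App.~B]{KZ} concern schemes with nonsymmetric sets and a predicted variance that restarts at each reset, neither of which is needed here. Finally, the upper bound does not extend to all central convex unimodal disturbances (Theorem~\ref{thm:ccu}). The lower bounds are worst-case results. They use purpose-built systems with horizon one, singular disturbance covariance and unbounded polyhedral constraints.

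Section~\ref{sec:prelim} describes the controller and collects standard inequalities. Section~\ref{sec:tight} defines the tightenings and proves a Gaussian shift estimate, from which the closed-loop analysis in Section~\ref{sec:risk} starts. The bounds are evaluated in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Closed-loop quantities are written $x(k)$ and predicted ones $x_i$. We use $\|x\|_P^2=x^\tp Px$, $[x]_i$ for the $i$-th component, and $\set X\ominus\set R=\{z\mid z+\set R\subseteq\set X\}$. A matrix is stable if its spectral radius is below one. The standard normal distribution function is $\Phi$, and $\bPhi=1-\Phi$. Gaussian disturbances have zero mean and may have singular covariance. A distribution is central convex unimodal if it lies in the closed convex hull of the uniform distributions on symmetric convex bodies. This class contains the centered Gaussians and is closed under convolution~\cite{DJ}.

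\subsection{Considered System and Controller}\label{subsec:system}
Let
\[x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\mathbb R^n,\]
where the $w(k)$ are i.i.d.\ with zero mean and finite variance. The state and input constraint sets $\set X$ and $\set U$ are closed and convex and contain the origin. Fix $K$ such that $A_K=A+BK$ is stable. Given a nominal state $z(k)$, the controller of~\cite{HZ} solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\ \ &\|z_N\|_{Q_f}^2+\sum_{i=0}^{N-1}\bigl(\|z_i\|_Q^2+\|v_i\|_R^2\bigr)\\
\text{s.t.}\ \ &z_0=z(k),\quad z_{i+1}=Az_i+Bv_i,\quad z_N\in\set Z_f,\\
&z_i\in\set Z,\quad v_i\in\set V,\qquad i=0,\dots,N-1,
\end{aligned}
\end{equation}
and applies $u(k)=v_0^*+Ke(k)$, where $e(k)=x(k)-z(k)$. We include $i=0$ in the constraints, since the closed-loop guarantee in~\cite{HZ} uses $z(k)\in\set Z$.

The weights are positive definite, the sets are closed, and a measurable minimizer is fixed. The terminal ingredients satisfy $A_K\set Z_f\subseteq\set Z_f\subseteq\set Z$, $K\set Z_f\subseteq\set V\subseteq\set U$ and
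\[A_K^\tp Q_fA_K-Q_f\preceq-Q-K^\tp RK.\]
The initial state $z(0)=x(0)$ is deterministic and feasible. Afterwards,
\begin{equation}\label{eq:update}
z(k)=\begin{cases}x(k)&\text{if feasible in \eqref{eq:mpc} (Mode 1)},\\ z_1^*(k-1)&\text{otherwise (Mode 2)},\end{cases}
\end{equation}
which keeps \eqref{eq:mpc} feasible at all times. A step in Mode~1, including $k=0$, is called a \emph{reset}. A choice of all these data is called an \emph{instance}, and its \emph{violation frequency} is
\[f=\liminf_{T\to\infty}\frac1T\,\#\{k<T\mid x(k)\notin\set X\}.\]
By Fatou's lemma, an almost sure lower bound on $f$ is also a lower bound on $\limsup_k\Pr(x(k)\notin\set X)$.

\subsection{Probabilistic Inequalities}
We use the following known facts.

(F1) Let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\set C\ne\mathbb R^n$ be closed and convex with nonempty interior. The smooth function $\psi(x)=\Phi^{-1}(\Pr(x+\xi\in\set C))$ is concave, by Ehrhard's inequality~\cite{Ehrhard}; see also~\cite[Lemma~3.1]{Fogarty}. Moreover $\|\nabla\psi\|_\Sigma\le1$. This is the Neyman--Pearson lemma: among sets of given Gaussian measure, a half-space gains the most under a shift.

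(F2) The partial sums $S_1,\dots,S_m$ of independent symmetric random vectors satisfy L\'evy's inequality $\Pr(\max_j\|S_j\|>t)\le2\Pr(\|S_m\|>t)$ in every norm~\cite[Prop.~2.3]{LT}.

(F3) For $t>0$ we have $2\bPhi(t)\le e^{-t^2/2}$ and
\[\frac{t}{1+t^2}\le\sqrt{2\pi}\,e^{t^2/2}\,\bPhi(t)\le\frac1t .\]
In particular, $\bPhi(t)\ge e^{-t^2}$ for $t\ge2$. Jensen's inequality applied to $\bPhi(t)=\frac1\pi\int_0^{\pi/2}e^{-t^2/(2\sin^2\theta)}d\theta$~\cite{Craig} gives $\bPhi(\sqrt\lambda\,t)\le\bPhi(t)^\lambda$ for $\lambda\in[0,1]$.

\section{Exact Constraint Tightening}\label{sec:tight}

\subsection{Definitions}
The predicted error follows $e_{i+1}=A_Ke_i+w_i$ with $e_0=0$, and converges in distribution to $e_\infty=\sum_{i\ge0}A_K^iw_i$. A PRS of level $p$ is a set $\set R$ with $\Pr(e_i\in\set R)\ge p$ for all $i$. By \cite[Thm.~3 and Cor.~1]{HZ}, the choice $\set Z=\set X\ominus\set R$ gives $\Pr(x(k)\in\set X)\ge p$ for all $k$, if $\set R$ is convex and symmetric and the disturbance is central convex unimodal.

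\begin{definition}[Exact and Symmetric Tightening]
For $\delta\in(0,1/2)$, let
\begin{align*}
\set Z_\delta&=\{z\mid\Pr(z+e_\infty\notin\set X)\le\delta\},\\
\set Z^s_\delta&=\{z\mid\Pr(z+e_\infty\notin\set X\text{ or }z-e_\infty\notin\set X)\le\delta\}.
\end{align*}
\end{definition}

Clearly $\set Z_\delta^s\subseteq\set Z_\delta$. For Gaussian disturbances both sets are convex, by log-concavity. The largest symmetric set $\set R$ with $z+\set R\subseteq\set X$ is $(\set X-z)\cap(z-\set X)$. Hence
\[\set Z_\delta^s=\bigcup_{\set R}\ \set X\ominus\set R,\]
where $\set R$ ranges over the closed convex symmetric sets with $\Pr(e_\infty\in\set R)\ge1-\delta$. Under central convex unimodality, each of these is a PRS of level $1-\delta$, by \cite[Lemma~1]{HZ}. Using $\set Z^s_\delta$ therefore amounts to letting the optimizer choose a symmetric PRS for each nominal state.

\begin{remark}\label{rm:baseline}
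Suppose that $e_\infty\sim\mathcal N(0,I)$ and $\bPhi(a)=\delta$. A separating hyperplane argument shows that $\set Z_\delta\subseteq\set X\ominus\{e\mid\|e\|_2\le a\}$. The result of~\cite{HZ} thus bounds the closed-loop risk under $\set Z_\delta$ by $\Pr(\|e_\infty\|_2>a)$. For fixed $n$, this is of order $\delta(\ln(1/\delta))^{(n-1)/2}$. It falls below $1/2$ only when $\delta$ is exponentially small in $n$.
\end{remark}

\subsection{A Gaussian Shift Estimate}
The following lemma bounds the violation probability after a part of the error, with covariance $D$, has been replaced by a fixed vector $x$. The bound depends neither on the dimension nor on the shape of the set. Fogarty~\cite{Fogarty} used the concavity in (F1) to treat the case $x=0$.

\begin{lemma}[Shifted Violation Probability]\label{lm:shift}
Let $\set C\subseteq\mathbb R^n$ be closed and convex, with standard Gaussian measure at least $1-\delta$, where $0<\delta\le0.02$. Let $0\preceq D\preceq I$ and $\xi\sim\mathcal N(0,I-D)$. Then, for all $\eta>0$ and $x\in\mathbb R^n$,
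\[\Pr(x+\xi\notin\set C)\le\delta^{1/(1+\eta)}\exp\bigl(x^\tp(D+\eta I)^{-1}x\bigr).\]
\end{lemma}
\begin{proof}
We may assume $\set C\neq\mathbb R^n$ and $D\prec I$. The general case follows by letting $\lambda\uparrow1$ in $\lambda D$, since the complement of $\set C$ is open. Let $\bPhi(a)=\delta$, so that $a>2$. Take $\psi$ from (F1) with $\Sigma=I-D$, and put
\[g=\nabla\psi(x),\quad\sigma=\sqrt{1+g^\tp Dg},\quad r=\|x\|_{(D+\eta I)^{-1}}.\]
For $\zeta\sim\mathcal N(0,D)$, concavity gives
\begin{align*}
\Phi(a)&\le\E\Phi(\psi(\zeta))\le\E\Phi\bigl(\psi(x)+g^\tp(\zeta-x)\bigr)\\
&=\Phi\bigl((\psi(x)-g^\tp x)/\sigma\bigr).
\end{align*}
Thus $\psi(x)\ge a\sigma+g^\tp x$. From $g^\tp(I-D)g\le1$ we obtain $\|g\|_2\le\sigma$, and therefore $g^\tp(D+\eta I)g\le(1+\eta)\sigma^2-1$. With $\tilde\sigma=\sigma\sqrt{1+\eta}$ and $\tilde a=a/\sqrt{1+\eta}$, it follows that
\[\psi(x)\ge\tilde a\tilde\sigma-r\sqrt{\tilde\sigma^2-1}.\]
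If $r\le\tilde a$, the right-hand side is at least $\sqrt{\tilde a^2-r^2}$, by the Cauchy--Schwarz inequality. Then (F3) gives
\[\Pr(x+\xi\notin\set C)=\bPhi(\psi(x))\le\delta^{(\tilde a^2-r^2)/a^2}.\]
For $r>\tilde a$ this bound is trivial. The claim follows since $\delta\ge e^{-a^2}$.
\end{proof}

\section{Closed-Loop Risk under Exact Tightening}\label{sec:risk}

\subsection{Upper Bound}
Conditioning on the time of the last reset does not bound the risk, because the absence of later resets biases the disturbances~\cite[Sec.~IV]{KZ}. We instead group the possible reset times into blocks and note that only one nominal plan survives each block. The blocks are defined through a regularized determinant, a device familiar from the analysis of linear bandits~\cite{APS}.

\begin{theorem}[Closed-Loop Risk Bound]\label{thm:upper}
Let the disturbance be Gaussian, $0<\delta\le0.02$ and $\set Z\subseteq\set Z_\delta$. Then, for all $k\ge0$,
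\begin{equation}\label{eq:upper}
\Pr(x(k)\notin\set X)\le11\,n\,\delta\,\ln\bigl(1+4\ln(1/\delta)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Fix $k$, and for $0\le t\le k$ let
\[S_t=\sum_{i=t}^{k-1}A_K^{k-1-i}w(i).\]
If $t$ is a reset time, let $\zeta_t\in\set Z$ be the nominal state that would be reached at time $k$ by using Mode~2 at all steps after $t$. It is a function of $x(t)$. If $t$ is the last reset up to time $k$, then $x(k)=\zeta_t+S_t$.

All $S_t$ lie in the subspace supporting $e_\infty$, whose dimension we denote by $n'\le n$. The case $n'=0$ is trivial. Choose coordinates on this subspace in which $e_\infty\sim\mathcal N(0,I)$. In these coordinates, $\set C_t=\{e\mid\zeta_t+e\in\set X\}$ is closed and convex with Gaussian measure at least $1-\delta$. Moreover $S_t\sim\mathcal N(0,I-D_t)$, where $0\preceq D_0\preceq\dots\preceq D_k=I$.

Put $\Lambda=\ln(1/\delta)$, $\eta=1/(4\Lambda)$ and $G_t=D_t+\eta I$. Partition $\{0,\dots,k\}$ into blocks on which the nondecreasing integer $\lfloor4\ln\det(G_t/\eta)\rfloor$ is constant. There are at most $1+4n\ln(1+4\Lambda)$ blocks.

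Fix a block $\{t_0,\dots,t_1\}$. Let $P$ be the probability that $x(k)\notin\set X$ and that the last reset up to time $k$ lies in this block. Let $\tau$ be the last reset within the block, if there is one. Its existence, its value, the set $\set C_\tau$ and the vector $S_\tau-S_{t_1}$ are determined by $w(0),\dots,w(t_1-1)$. They are hence independent of $S_{t_1}$, and Lemma~\ref{lm:shift} gives
\begin{align*}
P&\le\Pr\bigl(\tau\text{ exists},\ (S_\tau-S_{t_1})+S_{t_1}\notin\set C_\tau\bigr)\\
&\le e^{1/4}\delta\,\E\exp\Bigl(\max_{t_0\le t\le t_1}\|S_t-S_{t_1}\|^2_{G_{t_1}^{-1}}\Bigr)\\
&\le e^{1/4}\delta\,\Bigl(2\E\exp\bigl(\|S_{t_0}-S_{t_1}\|^2_{G_{t_1}^{-1}}\bigr)-1\Bigr).
\end{align*}
The last step integrates (F2), applied in reversed time.

The covariance of $S_{t_0}-S_{t_1}$ is $G_{t_1}-G_{t_0}$. The eigenvalues $\lambda_i\in[0,1)$ of $G_{t_1}^{-1}(G_{t_1}-G_{t_0})$ satisfy
\[\sum_i\lambda_i\le-\sum_i\ln(1-\lambda_i)=\ln\frac{\det G_{t_1}}{\det G_{t_0}}\le\frac14.\]
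The remaining expectation therefore equals $\prod_i(1-2\lambda_i)^{-1/2}\le\sqrt2$, so $P\le2.35\,\delta$. Summing over the blocks and using $\ln(1+4\Lambda)\ge2.8$ proves \eqref{eq:upper}.
\end{proof}

\begin{remark}
The proof covers every causal rule for choosing between the two modes that preserves feasibility. It also gives the bound \eqref{eq:upper} for $\Pr(u(k)\notin\set U)$, provided that $\Pr(v+Ke_\infty\notin\set U)\le\delta$ for all $v\in\set V$. It does use that measurements affect the nominal state only through resets, and so does not cover indirect feedback.
\end{remark}

\subsection{Matching Lower Bound}

\begin{theorem}[Attainable Violation Frequency]\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $n\ge5$ and $0<\delta\le0.02$, and choose either tightening $\set Z=\set Z_\delta$ or $\set Z=\set Z^s_\delta$. Let $f_0$ satisfy one of
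\begin{align}
f_0&<\frac{(n-4)\delta}{1+(n-3)\delta},\label{eq:lowerA}\\
f_0&\le\kappa\min\{1,\;n\,\delta\ln\ln(1/\delta)\}.\label{eq:lowerB}
\end{align}
Then there is an instance of dimension $n$, with Gaussian disturbance, $N=1$ and polyhedral $\set X,\set U,\set Z_f$, in which $f\ge f_0$ almost surely.
\end{theorem}

In these instances, each reset sends the nominal state along a sequence of faces of $\set X$. The feasibility check in \eqref{eq:update} acts as a repeatedly restarted sequential test, in the manner of~\cite{Page}. It quickly discards the plan unless the observed disturbances make violations at the later faces likely.

We first show that \eqref{eq:mpc} can implement such tests. Let $F\in\mathbb R^{d\times d}$ be stable and
\[y_{j+1}=Fy_j+\xi_j,\qquad y_0=0,\]
with i.i.d.\ symmetric $\xi_j$ of finite variance. Let $y_\infty$ have the stationary distribution. For $j=1,\dots,m$, fix $h_j\in\mathbb R^d$ and $\rho_j>0$. Define $Y_j=h_j^\tp y_j$ and the deterministic functions
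\[r_j(t)=\begin{cases}\Pr(|t+h_j^\tp y_\infty|>\rho_j)&\text{for }\set Z=\set Z_\delta,\\ \Pr(|t|+|h_j^\tp y_\infty|>\rho_j)&\text{for }\set Z=\set Z^s_\delta.\end{cases}\]
Let $J^-$ be the first $j\in\{1,\dots,m\}$ with $r_j(Y_j)\le\delta$, and $J^+$ the first with $r_j(Y_j)<\delta$. Each equals $m+1$ if there is no such $j$.

\begin{lemma}[Realization by MPC]\label{lm:real}
Suppose that $r_j(0)<\delta$ for all $j$, and let
\begin{equation}\label{eq:ratio}
f_0<\frac{\E\,\#\{1\le j<J^-\mid|Y_j|>\rho_j\}}{\E J^+}.
\end{equation}
Then there is an instance of dimension $d+3$, with the chosen tightening, $N=1$ and polyhedral $\set X,\set U,\set Z_f$, in which $f\ge f_0$ almost surely. Its disturbance consists of $\xi$, one independent Gaussian component and two zero components.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

We specialize this to Gaussian $\xi_j$, with $h_j^\tp y_\infty\sim\mathcal N(0,1)$ and nondegenerate $Y_j$. Define $c$ by $2\bPhi(c)=\delta$. Depending on the tightening, $r_j(t)$ equals $\bPhi(\rho_j-t)+\bPhi(\rho_j+t)$ or $\min\{1,2\bPhi(\rho_j-|t|)\}$. In both cases, for each threshold $b_j>0$ there is a $\rho_j>c$ such that $r_j(t)-\delta$ has the sign of $|t|-b_j$. Moreover $\rho_j\to c$ as $b_j\to0$.

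Fix $b_1,\dots,b_\ell$ for some $\ell<m$, and let $b_j\to0$ for $j>\ell$. Write $E_j=\{|Y_i|>b_i\text{ for }1\le i\le j\}$. By dominated convergence, the conclusion of Lemma~\ref{lm:real} holds for every
\begin{equation}\label{eq:gaussratio}
f_0<\frac{\sum_{j=\ell+1}^m\Pr(E_\ell,\ |Y_j|>c)}{1+\sum_{j=1}^{\ell-1}\Pr(E_j)+(m+1-\ell)\Pr(E_\ell)}.
\end{equation}

It remains to find a test statistic that a system of small order can produce for many steps. We say that $H:\mathbb Z\to\mathbb R$ has \emph{order at most $d$} if $H(t)=\alpha^\tp F_0^{-t}\beta$ for some $\alpha,\beta\in\mathbb R^d$ and some invertible stable $F_0\in\mathbb R^{d\times d}$. Put
\[I_-=\sum_{t<0}H(t)^2,\qquad I_j=\sum_{t=0}^{j-1}H(t)^2.\]

\begin{lemma}[Weight Sequences]\label{lm:weights}
There are absolute constants $c_0,C_0,\kappa_0>0$ with the following property. For all $c\ge c_0$ and $d\ge1$, there are a sequence $H$ of order at most $d$ and integers $\ell\ge1$ and $m\ge\max\{2\ell,\kappa_0d\ln c\}$ such that
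\begin{itemize}
\item[(i)] $I_-\le C_0$ and $I_m\le c^2$,
\item[(ii)] $I_j\ge9j$ for $1\le j\le\ell$,
\item[(iii)] $m=2\ell$ or $I_\ell\ge c^2-1$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\omega_t$ and $g_t$ be independent standard normal variables.

For \eqref{eq:lowerA}, let $y$ be a shift register with $m=n-3$ cells, the first of which is fed by $\omega_t$. Let $h_j$ select the $j$-th cell, so that $Y_j=\omega_0$ for all $j\le m$. With $\ell=1$ and $b_1=c$, the right-hand side of \eqref{eq:gaussratio} is $(m-1)\delta/(1+m\delta)$, as required. This is at least $\min\{1,n\delta\}/10$. It therefore also proves \eqref{eq:lowerB} for $c<c_0$, where $\ln\ln(1/\delta)$ is bounded.

Now let $c\ge c_0$, and apply Lemma~\ref{lm:weights} with order $n-4$. Let $y_j=(y_j',g_j)\in\mathbb R^{n-3}$ for $j\ge1$, where $y'_{j+1}=F_0y'_j+\beta\omega_j$ and $y_0'=0$. Then
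\[T_j:=\alpha^\tp F_0^{1-j}y_j'=\sum_{t=0}^{j-1}H(t)\omega_t\sim\mathcal N(0,I_j).\]
The same functional of $y'_\infty$ has variance $I_j+I_-$. The required unit stationary variance is thus obtained with
\[Y_j=\begin{cases}T_j/\sqrt{I_j+I_-},&j\le\ell,\\ W_j/\sqrt{c^2+I_-},&j>\ell,\end{cases}\]
where $W_j=T_j+\sqrt{c^2-I_j}\,g_j\sim\mathcal N(0,c^2)$. Choose the thresholds such that
\[E_\ell=\{|T_i|>I_i/2\text{ for }i<\ell,\ \ |T_\ell|>I_\ell\}.\]
Below, $C$ denotes absolute constants.

By (ii) and (F3),
\begin{equation}\label{eq:sum}
\sum_{i=1}^{\ell-1}2\bPhi(\sqrt{I_i}/2)\le\sum_{i\ge1}e^{-9i/8}<\frac12.
\end{equation}
The denominator of \eqref{eq:gaussratio} is hence at most $3/2+2m\bPhi(\sqrt{I_\ell})$. If $m=2\ell$, the last term is at most $2\ell e^{-9\ell/2}\le1$. If $I_\ell\ge c^2-1$, it is at most $Cm\delta$ by (F3). In both cases the denominator is at most $C(1+m\delta)$.

For the numerator, fix $j>\ell$. The Gaussian variables $\tilde T_i=T_i-I_iW_j/c^2$, $i\le\ell$, are uncorrelated with $W_j$ and hence jointly independent of it. Their variances are at most $I_i$. By \eqref{eq:sum}, the event
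\[\{\tilde T_\ell\ge0,\ \ \tilde T_i\ge-I_i/2\text{ for }i<\ell\}\]
has probability at least $1/2-1/4$. Together with $Y_j>c$, which forces $W_j>c^2$, this event implies $E_\ell$. Therefore
\[\Pr(E_\ell,\ |Y_j|>c)\ge\tfrac14\bPhi\bigl(\sqrt{c^2+C_0}\bigr)\ge\delta/C.\]

There are at least $m/2$ such indices $j$, so the ratio in \eqref{eq:gaussratio} is at least $\min\{1,m\delta\}/C$. Finally, $m\ge\kappa_0(n/5)\ln c$, and $\ln c\ge\ln\ln(1/\delta)/C$ by (F3).
\end{proof}

The two theorems determine, up to constants, the design level needed for a prescribed closed-loop risk.

\begin{corollary}[Admissible Design Level]
There are absolute constants $\varepsilon_0,C>0$ with the following property. For $n\ge5$ and $0<\varepsilon\le\varepsilon_0$, let
\[\delta_*=\frac{\varepsilon}{n\ln\ln(n/\varepsilon)}.\]
If $0<\delta\le\delta_*/12$, then every Gaussian instance of dimension $n$ with $\set Z=\set Z_\delta$ satisfies $\sup_k\Pr(x(k)\notin\set X)\le\varepsilon$. If $C\delta_*\le\delta\le0.02$, then some such instance does not.
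\end{corollary}
\begin{proof}
When $\delta$ is a fixed multiple of $\delta_*$, both $\ln(1+4\ln(1/\delta))$ and $\ln\ln(1/\delta)$ equal $(1+o(1))\ln\ln(n/\varepsilon)$ as $n/\varepsilon\to\infty$. The sets $\set Z_\delta$ and the function $\delta\ln\ln(1/\delta)$ increase with $\delta$ on $(0,0.02]$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $C=2/\kappa$ and a sufficiently small $\varepsilon_0<\kappa$.
\end{proof}

\subsection{Unimodal Disturbances}
With a fixed symmetric PRS, all central convex unimodal disturbances enjoy the same guarantee as Gaussian ones. Under exact tightening, they do not.

\begin{theorem}[Polynomial Loss under Unimodality]\label{thm:ccu}
For every sufficiently small $\delta>0$, and for either tightening $\set Z_\delta$ or $\set Z_\delta^s$, there is an instance of dimension five with central convex unimodal disturbance in which $f\ge\delta^{8/9}/5$ almost surely.
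\end{theorem}
\begin{proof}
Put $m=\lceil\delta^{-1/9}\rceil$, $p=m^{-7}$ and $\mu=e^{-1/(2m^2)}$. Let the $\omega_t$ be i.i.d., uniform on $[-1,1]$ with probability $p$ and zero otherwise. We apply Lemma~\ref{lm:real} with $d=2$ and $\xi_t=(\omega_t,0)$. Let $F$ be $\mu$ times the rotation by $\pi/(2m)$, let $h_j^\tp$ be the first row of $F^{1-j}$, and let $\rho_j=\rho=(1+\mu)/2$. The resulting disturbance is a convolution of central convex unimodal distributions, and so belongs to this class.

With $H(t)=\mu^{-t}\cos(\pi t/(2m))$ we have $Y_j=\sum_{0\le t<j}H(t)\omega_t$, while $h_j^\tp y_\infty$ is distributed as $\sum_{t<j}H(t)\omega_t$. Here $H(0)=1$ and $|H(t)|\le\mu^{|t|}$ for $t<0$. For $1\le t\le m$, the bound $\cos(\pi t/(2m))\le e^{-t^2/m^2}$ gives $0\le H(t)\le\mu$.

Let $L=\lceil10m^2\ln m\rceil$. For large $m$, the terms with $t<-L$ contribute at most $\mu^L/(1-\mu)\le\rho-\mu$ in absolute value. The stationary sum can therefore leave $[-\rho,\rho]$ only if $|\omega_0|>\mu$, or if at least two of the $\omega_t$ with $-L\le t<m$ are nonzero. For large $m$,
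\[r_j(0)\le p(1-\mu)+p^2(L+m)^2<m^{-9}\le\delta.\]

If $\omega_0=0$ then $J^+=1$, so $\E J^+\le1+mp$. If $|\omega_0|>\rho$ and $\omega_1=\dots=\omega_{m-1}=0$, then $|Y_j|>\rho$ for all $j\le m$. In this case symmetry gives $r_j(Y_j)\ge1/2$, and hence $J^-=m+1$. The ratio in \eqref{eq:ratio} is thus at least
\[\frac{mp(1-\rho)(1-p)^{m-1}}{1+mp}=\bigl(\tfrac14+o(1)\bigr)\delta^{8/9}.\qedhere\]
\end{proof}

\section{Numerical Examples}\label{sec:examples}
The following numbers are evaluations of the formulas above and involve no simulation.

\subsection{Reduced Back-off}
Let the disturbance be Gaussian with $e_\infty\sim\mathcal N(0,I)$, and let $\set X$ be the centered ball of radius $\rho$. The back-off of $\set Z$ is the smallest $t$ such that $\set Z$ contains the centered ball of radius $\rho-t$. If $\set X\ominus\set R$ has back-off $t$, then $\set R$ lies in the ball of radius $t$. Every PRS of level $1-\varepsilon$ therefore needs $t\ge\sqrt{\chi_n^2(1-\varepsilon)}$, where $\chi^2_n$ is the chi-squared quantile function.

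The back-off of $\set Z_\delta$ instead tends to $\bPhi^{-1}(\delta)$ as $\rho\to\infty$, since $\set X$ locally approaches a half-space. For $\varepsilon=0.05$, and with $\delta$ chosen such that \eqref{eq:upper} is below $\varepsilon$, we obtain the following values.
\begin{center}
\begin{tabular}{cccc}\hline
$n$&$\delta$&any fixed PRS&$\set Z_\delta$, $\rho\to\infty$\\\hline
10&$10^{-4}$&$\ge4.27$&$3.72$\\
50&$2\cdot10^{-5}$&$\ge8.21$&$4.11$\\
100&$10^{-5}$&$\ge11.15$&$4.26$\\\hline
\end{tabular}
\end{center}
For fixed $\varepsilon$, the two back-offs grow like $\sqrt n$ and $\sqrt{2\ln n}$. For constraints with few faces, a fixed PRS may remain the better choice.

\subsection{Uncorrected Design Level}
Take $\delta=0.01$ and $n=103$ in \eqref{eq:lowerA}. Every nominal state that the controller uses is then certified at level $99\%$ by a convex symmetric PRS. The closed loop can nevertheless violate the constraint in $49\%$ of all time steps.

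\section{Conclusions}\label{sec:concl}
For Gaussian disturbances, the fixed PRS in the scheme of~\cite{HZ} can be replaced by the exact stationary chance constraint. The price is a factor of order $n\ln\ln(1/\delta)$ in the risk, and for $n\ge5$ and $\delta\le0.02$ this is optimal until the risk reaches a constant. The factor $n$ already appears at practical risk levels. The iterated logarithm is mainly of theoretical interest, since our constant $\kappa$ is very small. We have not determined the worst case for $n<5$, nor the optimal power of $\delta$ for central convex unimodal disturbances.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:real}]
\emph{Construction.} The state is $x=(y,s,q)\in\mathbb R^d\times\mathbb R\times\mathbb R^2$. The component $q$ will count the steps since the last reset, and $s$ will restart this count. The input is $u=(u^y,u^0,u^1,u^q)\in\mathbb R^d\times\mathbb R\times\mathbb R\times\mathbb R^2$, and
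\begin{align*}
y^+&=Fy+u^y+\xi,\\
s^+&=s/2+u^0+u^1+\sigma g,\\
q^+&=A_qq+u^q,\qquad A_q=\diag(1/2,1/4),
\end{align*}
where $g\sim\mathcal N(0,1)$ is independent of $\xi$. Take $K=0$, $N=1$, $Q=I$, $R=I$, $Q_f=\sum_{i\ge0}(A^i)^\tp A^i$ and
\[\set U=\set V=\{u\mid u^q\ge0,\ |u^1|\le[u^q]_1+[u^q]_2\}.\]
Let $q_j=(2^{1-j},4^{1-j})$, and define
\begin{align*}
\set B&=\{q\mid0\le q\le q_{m+2}\},\\
\set P&=\conv(\{q_1,\dots,q_{m+1}\}\cup\set B)\subseteq[0,1]^2,\\
a_j(q)&=1-2^j[q]_1+4^{j-1}[q]_2,\\
\set X&=\{x\mid|h_j^\tp y|\le\rho_j+Ma_j(q),\ j=1,\dots,m\},\\
\set Z_f&=\{0\}\times\{0\}\times\set P.
\end{align*}
The parameters $M$ and $\sigma$ will be large. Note that $A_q\set P\subseteq\set P$, and that membership in $\set Z$ depends on neither $s$ nor $\sigma$.

\emph{The tightened set.} We have $a_j(q_i)=(1-2^{j-i})^2$, which vanishes for $i=j$ and is at least $1/4$ otherwise. Also $a_j\ge1/2$ on $\set B$. On $\set P$, it follows that $a_j\ge0$ and $a_i+a_j\ge1/4$ for $i\ne j$. At each point of $\set P$, at most one $a_j$ is therefore below $1/8$.

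The error has no $q$-component. A union bound over the constraints gives the first three of the following facts, and the $j$-th constraint alone gives the fourth.
\begin{itemize}
\item[(a)] For large $M$ we have $\set Z_f\subseteq\set Z$, because $r_j(0)<\delta$.
\item[(b)] For large $M$, the set $\set Z$ contains all states with $\|y\|_2^2\le M$ and $q\in\set B\cup\{q_{m+1}\}$.
\item[(c)] If $r_j(h_j^\tp y)<\delta$, then $(y,s,q_j)\in\set Z$ for all $M$ above a threshold depending on $y$.
\item[(d)] If $r_j(h_j^\tp y)>\delta$, then $(y,s,q_j)\notin\set Z$.
\end{itemize}
By (a), the terminal conditions of Section~\ref{subsec:system} hold.

\emph{The optimizer.} A nominal state $(y,s,q)$ with $q\in\set P$ is feasible exactly when it lies in $\set Z$, since the input $(-Fy,-s/2,0,0)$ steers it into $\set Z_f$. Its nominal successor is $(0,0,q^+)$ with $q^+=A_qq+u^q\in\set P$, where $(u^1,u^q)$ minimizes
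\[(s/2+u^1)^2+(u^1)^2+\|u^q\|_2^2+\tfrac43[q^+]_1^2+\tfrac{16}{15}[q^+]_2^2.\]
If $s=0$, the minimizer is zero, because $q\ge0$ and $u^q\ge0$. The applied input in Mode~2 is therefore zero.

If $|s|\ge14$, we claim that $q^+=q_1=(1,1)$. Otherwise, let $\Delta=\|q_1-q^+\|_1>0$. Increase $u^q$ by $q_1-q^+$, and change $u^1$ by $-\Delta\operatorname{sign}(s)$. This preserves feasibility. At all feasible points, $|u^1|\le2$ and $u^q,q^+\in[0,1]^2$. The first term of the cost thus falls by at least $(|s|-4)\Delta$, while the others rise by at most $(4+2+3)\Delta$. This contradicts optimality.

\emph{The closed loop.} Call a reset \emph{regular} if $|s|\ge14$. Start at $x(0)=(0,14,0)$, which gives a regular reset. After every regular reset, the error is zero and the nominal successor is $(0,0,q_1)$. Regular resets hence divide the trajectory into i.i.d.\ cycles.

Consider any reset, at time $k$, and let $J$ be the time until the next one. For $1\le j\le J$, the component $y(k+j)$ follows a fresh copy of $y_j$, and $q(k+j)=A_q^{j-1}q(k+1)$. Thus $J$ is determined by $q(k+1)$ and the disturbances $\xi$. Given these, $s(k+J)$ is centered Gaussian with variance at least $\sigma^2$. Conditionally on the past, the next reset is therefore irregular with probability at most $\pi_\sigma=\Pr(\sigma|g|<14)$.

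Since $A_q^{j-1}\set P\subseteq\set B$ for $j\ge m+2$, fact (b) gives $J\le m+2+\Theta$, where
\[\Theta=\min\{i\ge0\mid\|y_{m+2+i}\|_2^2\le M\}.\]
Let $F^\tp PF-P=-I$. For large $M$, the conditional mean of $\|y_{j+1}\|_P^2-\|y_j\|_P^2$ is at most $-M/2$ whenever $\|y_j\|_2^2>M$. Optional stopping yields $\E\Theta\le2\E\|y_{m+2}\|_P^2/M$, which tends to zero as $M\to\infty$.

Now suppose that the reset at time $k$ is regular. Then $q(k+j)=q_j$ for $j\le J$, and $J\ge J^-$ by (d). Each $j<J^-$ with $|Y_j|>\rho_j$ gives a violation, because $a_j(q_j)=0$. The mean number of violations per cycle is hence at least the numerator in \eqref{eq:ratio}.

By (b) and (c), each outcome satisfies $J\le J^+$ once $M$ is large enough. Since $J\le\min\{J,m+2\}+\Theta$, the reverse Fatou lemma gives $\limsup_{M\to\infty}\E J\le\E J^+$. The mean cycle length is at most
\[\E J+(m+2+\E\Theta)\,\frac{\pi_\sigma}{1-\pi_\sigma}.\]
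By the renewal-reward theorem, $f$ almost surely equals the mean number of violations per cycle divided by the mean cycle length. Taking $M$ and $\sigma$ large proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:weights}]
Let $\gamma>0$. A polynomial of degree below $d$, multiplied by $e^{\gamma t}$, has order at most $d$, as one sees from a Jordan block. A real trigonometric polynomial of degree $k$, multiplied by $e^{\gamma t}$, has order at most $2k+1$, as one sees from rotation blocks.

Let $P_r$ be the Chebyshev polynomial with $P_r(\cos\theta)=\cos r\theta$, and put
\[\varphi_r(x)=\frac{P_r(1+2x)-1}{2r^2x}.\]
This is a polynomial of degree $r-1$ with $\varphi_r(0)=1$. All its zeros lie in $[-1,0)$, so its coefficients are positive and $|\varphi_r(x)|\le\varphi_r(|x|)$. Moreover,
\[\varphi_r(\sinh^2\theta)=\Bigl(\frac1r\sum_{i=0}^{r-1}e^{(r-1-2i)\theta}\Bigr)^2.\]
Together with $|P_r|\le1$ on $[-1,1]$, this gives
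\begin{align}
|\varphi_r(x)|&\le1/(r^2|x|),&&-1\le x<0,\label{eq:p1}\\
|\varphi_r(x)|&\le e^{2r\sqrt{|x|}},&&x\in\mathbb R,\label{eq:p2}\\
\varphi_r(\sinh^2\theta)&\ge\max\{1,e^{2(r-1)\theta}/r^2\},&&\theta\ge0.\label{eq:p3}
\end{align}
Let $L=\ln c$, and let $r$ be the smallest multiple of $6$ with $r\ge2L$. Then $e^{r-6}<c^2\le e^r$. Throughout, $c_0$ is a sufficiently large absolute constant, so that $L$ and $r$ are large.

\emph{Case 1: $d<432r$.} Here $d\le1000L$. Take
\[H(t)=3\,\varphi_d(t/d^2)\,e^{4t/d},\quad\ell=\lfloor10^{-5}dL\rfloor,\quad m=2\ell.\]
Then $m\ge10^{-5}dL$, and (iii) holds. For $t\ge0$ we have $H(t)\ge3$, which gives (ii). For $-d^2\le t<0$, \eqref{eq:p1} gives $|H(t)|\le3/|t|$. For $t<-d^2$, \eqref{eq:p2} gives $|H(t)|\le3e^{-2\sqrt{|t|}}\le3/|t|$. Hence $I_-\le15$. Finally, $m\le0.02L^2$ and $m/d\le2\cdot10^{-5}L$, so that
\[I_m\le9m\,e^{4\sqrt m+8m/d}\le L^2e^{L}\le c^2.\]

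\emph{Case 2: $d\ge432r$.} Put $\ell=r^2$, $\nu=\lfloor d/(18r)\rfloor\ge24$ and $m=\nu\ell$. Then $m\ge2\ell$ and $m\ge dL/18$. For $\lambda\in[1/256,1]$, define
\begin{align*}
D(t)&=\frac{\sin(\pi t/\ell)}{2\nu\sin(\pi t/(2m))},\\
G(t)&=\varphi_r\bigl(\lambda\sin(\pi t/\ell)\bigr)\,D(t)^{8r},\\
H(t)&=4\,e^{3rt/m}\,G(t),
\end{align*}
where $D$ is extended by continuity. The Fej\'er kernel $D^2$ is a trigonometric polynomial of degree $2\nu-1$ in $\pi t/m$. Thus $G$ has period $2m$ and degree below $9r\nu$, and $H$ has order at most $18r\nu\le d$.

We have $|D|\le1$, so $|G|\le e^{2r\sqrt\lambda}$ by \eqref{eq:p2}. Elementary bounds on the sine also give
\begin{align}
|D(t)|&\le\frac{\ell\,|\sin(\pi t/\ell)|}{2|t|},&&0<|t|\le m,\label{eq:d1}\\
D(t)&\ge\frac{\sin(\pi t/\ell)}{\pi t/\ell},&&0<t<\ell.\label{eq:d2}
\end{align}
The following estimates hold uniformly in $\lambda$.

For $\ell\le|t|\le m$, \eqref{eq:p2} and \eqref{eq:d1} yield $|G(t)|\le e^{2r}2^{-8r}\ell/|t|$. Since $2^{16}>e^{11}$,
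\begin{equation}\label{eq:tail}
\sum_{\ell\le|t|\le m}H(t)^2\le64\,\ell\,e^{10r}2^{-16r}\le1.
\end{equation}
In particular, $I_m-I_\ell\le1$. The same bounds show that the sum of $G^2$ over a period is at most $2\ell e^{4r}+1$. Hence
\[\sum_{t<-m}H(t)^2\le16\,(2\ell e^{4r}+1)\sum_{i\ge0}e^{-6r(2i+1)}\le1.\]
For $-\ell<t<0$, \eqref{eq:p1} and \eqref{eq:d1} give $|G(t)|\le1/(2\lambda|t|)\le128/|t|$. These three estimates bound $I_-$ by an absolute constant.

For $0\le t\le r$, \eqref{eq:d2} gives $D(t)^{8r}\ge1-8\pi^2/(6r)\ge3/4$, and so $H(t)\ge3$. Furthermore, $\lambda\sin(\pi/r)\ge1/(128r)\ge\sinh^2(1/(12\sqrt r))$. By \eqref{eq:p3},
\[H(r)\ge3r^{-2}e^{(r-1)/(6\sqrt r)}\ge3r.\]
Thus $I_j\ge9j$ for $j\le r$, and $I_j\ge9\ell$ for $j>r$. This proves (ii).

It remains to choose $\lambda$. At $\lambda=1/256$,
\[I_m\le1+16\,\ell\,e^{6r/\nu+r/4}\le1+16r^2e^{r/2}<c^2.\]
At $\lambda=1$, apply \eqref{eq:p3} and \eqref{eq:d2} at the integer $t=\ell/6$. There $\sinh^2\theta=1/2$, that is, $e^{2\theta}=2+\sqrt3$. Since $(2+\sqrt3)(3/\pi)^8>2.5$,
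\[H(\ell/6)\ge r^{-2}(2+\sqrt3)^{r-1}(3/\pi)^{8r}\ge2^r>c,\]
so $I_m>c^2$. By continuity, some $\lambda$ gives $I_m=c^2$. With \eqref{eq:tail}, this proves (i) and (iii).
\end{proof}

\end{document}
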